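# A Short Convergence Proof for a Class of Inexact Interior-Point Algorithms for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Freund, Jarre, and Mizuno for their inexact infeasible-interior-point method. The setting is the original one: the constraint matrix has full row rank, a positive lower bound on its smallest singular value is known, and the method starts in its neighborhood and takes steps that meet its acceptance rules. All three assertions of the theorem are obtained with the original constants. The simplification comes from counting the second-order term of the Newton step as part of the target. A damped step is then an exact convex combination, in coordinates in which the step-length conditions are linear. No compactness argument and no bound on inverse Newton matrices is needed.

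*AMS subject classification.* Primary: 90C05, Secondary: 90C51, 65K05.

*Key words.* Linear program, infeasible-interior-point method, inexact Newton step, step length, global convergence.

## 1. Introduction

Among the many descendants of Karmarkar's algorithm [6], the method of Kojima, Megiddo, and Mizuno [7] stays particularly close to computational practice. It needs no feasible starting point, and it allows different primal and dual step lengths.

### 1.1 Inexact Variants and Their Convergence Proofs

Freund, Jarre, and Mizuno [3] extended this method to directions that leave residuals in the primal and dual Newton equations. For a constraint matrix of full row rank, their theorem makes three assertions. Iterates that start in a certain wide neighborhood stay in it, large iterates exclude small optimal solutions, and bounded iterates meet the stopping criterion in finitely many steps.

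We know of no proof of this theorem other than the original one. Mizuno and Jarre [11], Korzak [8], Baryamureeba and Steihaug [1], and Cornelis and Vanroose [2] analyze related but different inexact algorithms.

The laborious assertion is finite termination. Its proof in [3], like the much later one in [2], follows [7]. One supposes that the method never stops and bounds the inverse Newton matrices uniformly. One then estimates a separate quadratic polynomial in the step length for each condition that a step must meet.

We instead absorb the quadratic term into the target of the step. The step-length conditions then reduce to comparisons between numbers in one short interval (Proposition 3). The quadratic term itself is bounded by Pythagoras' theorem (Proposition 2).

Several ingredients are known. The scaled orthogonal splitting in Proposition 2 comes from the complexity theory of exact methods; see Mizuno [9], Zhang [13], and Wright [12, Chapter 6]. Targets in the space of complementarity products are used by Jansen, Roos, Terlaky, and Vial [5], and Gondzio [4] estimates errors in such a target alongside the quadratic term. Our proofs of the first two assertions are condensed forms of those in [3], where the second is traced to [9, 10]. Our contribution is the convexity argument for the step length and the resulting proof of termination.

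### 1.2 Outline

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains two estimates for inexact directions. Section 5 states and proves the theorem, and Section 6 compares the proof with the original.

### 1.3 Notation

We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, and $e$ is the vector of ones. Vector inequalities hold componentwise. A norm without subscript is the Euclidean norm or the matrix norm it induces. The index $i$ ranges over $\{1,2\}$, and $j$ ranges over $\{1,\dots,n\}$. The iteration index $k$ is dropped where possible.

## 2. The Problem

### 2.1 Primal and Dual Programs

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, consider the pair

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad A^Ty+s=c,\quad s\ge0. \tag{2}$$

The only result we quote is the duality theorem of linear programming [12, Chapter 2]: if (1) has an optimal solution, then so does (2), and any optimal solutions $x^*$ and $(y^*,s^*)$ satisfy $(x^*)^Ts^*=0$.

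### 2.2 Assumptions

As in [3], $A$ has full row rank, and $\sigma>0$ is a lower bound on its smallest singular value. The matrix $A^+=A^T(AA^T)^{-1}$ therefore satisfies

$$AA^+=I,\qquad \|A^+\|\le1/\sigma. \tag{3}$$

## 3. The Inexact Interior-Point Algorithm

### 3.1 The Neighborhood

Fix $\beta>1$, $\nu_p,\nu_d>0$, and a point $(x^0,y^0,s^0)$ with $x^0\ge\nu_pe$ and $s^0\ge\nu_de$. Put

$$\bar b=Ax^0-b,\qquad \bar c=A^Ty^0+s^0-c,\qquad \bar\mu=(x^0)^Ts^0/n .$$

For any pair $(x,s)$, let $w=Xs/\bar\mu$ be the vector of normalized complementarity products.

**Definition.** *The set $\mathcal N(\beta)$ consists of all $(x,y,s)$ with $x,s\ge0$ such that, for some $t_1,t_2,t_3\in(0,1]$ and some vectors $\tilde b,\tilde c$,*

$$Ax=b+t_1(\bar b+\tilde b),\qquad A^Ty+s=c+t_2(\bar c+\tilde c),\qquad x^Ts=t_3n\bar\mu, \tag{4}$$

$$\|\tilde b\|\le\tfrac12\nu_p\sigma,\qquad \|\tilde c\|\le\tfrac12\nu_d, \tag{5}$$

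$$t_3\le\beta w_j,\qquad t_i\le\beta t_3,\qquad t_3\le\beta t_i\qquad\text{for all } i,j. \tag{6}$$

### 3.2 The Inexact Newton Step

Given targets $\lambda_1,\lambda_2,\lambda_3$ for $t_1,t_2,t_3$, a *search direction* $(\Delta x,\Delta y,\Delta s)$ solves

$$S\Delta x+X\Delta s=q:=\lambda_3\bar\mu e-Xs . \tag{7}$$

In the other two Newton equations it may leave residuals

$$f_1=A(x+\Delta x)-b-\lambda_1\bar b,\qquad f_2=A^T(y+\Delta y)+s+\Delta s-c-\lambda_2\bar c. \tag{8}$$

We write $x(\alpha)=x+\alpha\Delta x$, define $y(\alpha)$ and $s(\alpha)$ likewise, and set

$$t_i(\alpha)=(1-\alpha)t_i+\alpha\lambda_i,\qquad w_j(\alpha)=\frac{x_j(\alpha)s_j(\alpha)}{\bar\mu},\qquad t_3(\alpha)=\frac1n\sum_j w_j(\alpha).$$

### 3.3 Statement of the Algorithm

The error of the $k$th iterate is

$$\delta_k=\frac{\|Ax^k-b\|}{\max\{1,\|b\|\}}+\frac{\|A^Ty^k+s^k-c\|}{\max\{1,\|c\|\}}+\frac{(x^k)^Ts^k}{\max\{1,\|b\|\,\|c\|\}} .$$

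**Algorithm 1** (Freund, Jarre, and Mizuno [3, Sections 3.3 and 3.4])

INPUT: *The data of Section 3.1, a tolerance $\epsilon>0$, and parameters $\alpha_{\max}\in(0,1)$ and $\chi_1,\chi_2,\chi_3$ with*

$$\rho:=\frac2{1+\beta}<\chi_1<\chi_2<\chi_3<1 .$$

*Start at $(x^0,y^0,s^0)$ with $t_1=t_2=t_3=1$. Iteration $k=0,1,\dots$ consists of the following steps.*

1) *Stop if $\delta_k\le\epsilon$.*

2) *Pick $\gamma_k$ with $\min\{\chi_1,\delta_k/\delta_0\}\le\gamma_k\le\chi_1$, and put*
$$\lambda_3=\gamma_kt_3,\qquad \lambda_i=\begin{cases}\min\{t_i,\lambda_3\}&\text{if } t_i<\rho t_3,\\ 0&\text{otherwise.}\end{cases} \tag{9}$$

3) *Pick anticipated step lengths $a_1,a_2\in(0,\alpha_{\max}]$ and a search direction with*
$$\|f_1\|\le\tfrac12\nu_p\sigma\,\eta_1,\qquad \|f_2\|\le\tfrac12\nu_d\,\eta_2,\qquad \eta_i:=t_i(a_i)\,(t_i-\lambda_i)+\lambda_i(1-t_i). \tag{10}$$

4) *Let $\bar\alpha$ be the largest number in $[0,1]$ such that, for all $\alpha\in[0,\bar\alpha]$, the values $t_1(\alpha),t_2(\alpha),t_3(\alpha),w(\alpha)$ satisfy (6) and*
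$$t_3(\alpha)\le(1-\alpha)t_3+\alpha\chi_2t_3. \tag{11}$$

5) *Pick $\alpha_i\in(0,a_i]$ such that the new values*
$$(x^{k+1},y^{k+1},s^{k+1})=\big(x(\alpha_1),y(\alpha_2),s(\alpha_2)\big),\qquad t_i^{k+1}=t_i(\alpha_i),\qquad t_3^{k+1}=\frac{(x^{k+1})^Ts^{k+1}}{n\bar\mu}$$
*satisfy $x^{k+1},s^{k+1}>0$, the inequalities (6), and*
$$t_3^{k+1}\le\big(1-\bar\alpha(1-\chi_3)\big)\,t_3^k. \tag{12}$$

### 3.4 Conventions

We make explicit three conventions that are implicit in [3].

- The starting point lies in $\mathcal N(\beta)$, that is, $\beta X^0s^0\ge\bar\mu e$. Without this, the theorem fails at $k=0$.
- The inequalities (6) are tested with the numbers $t_1,t_2,t_3$ carried by the algorithm.
- A *run* is a sequence of iterates for which all prescribed choices are made, so it is infinite or ends in Step 1). Remark 1 discusses the existence of these choices.

In [3], the new point is also required to lie in $\mathcal N(\beta)$. We omit this test, since Proposition 1 shows that it holds automatically.

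## 4. Inexact Search Directions

### 4.1 The Accumulated Residuals

**Proposition 1** *At every iterate of a run, $t_1,t_2,t_3$ lie in $(0,1]$, and (4)–(6) hold with these numbers.*

**Proof:** Since $0\le\lambda_i\le t_i$ and $\alpha_i<1$, the numbers $t_1,t_2$ stay in $(0,1]$. The conditions on $t_3$ and the inequalities (6) hold initially and are enforced by Step 5). Define $\tilde b$ and $\tilde c$ by (4). It remains to prove (5).

Write $t=t_1$, $\lambda=\lambda_1$, $\alpha=\alpha_1$, and $\kappa=\frac12\nu_p\sigma$. We show by induction that $d=Ax-b-t\bar b$ satisfies $\|d\|\le\kappa t(1-t)$. Initially $d=0$. One step replaces $t$ by $t'=t_1(\alpha)\ge t_1(a_1)$, and $d$ by $d'=(1-\alpha)d+\alpha f_1$. By (10),

$$\begin{aligned}\|d'\|/\kappa&\le(1-\alpha)t(1-t)+\alpha\lambda(1-t)+\alpha(t-\lambda)t'\\&=t'(1-t)+(t-t')t'=t'(1-t').\end{aligned}$$

Hence $\|\tilde b\|=\|d\|/t\le\kappa$ at every iterate. The same computation with index 2, $\kappa=\frac12\nu_d$, and $d=A^Ty+s-c-t_2\bar c$ bounds $\tilde c$. $\square$

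From here on, the constants in $O(\cdot)$ do not depend on $k$ or $\epsilon$. Since $t_i\le\beta t_3$, relations (4) and (5) give

$$Ax-b=O(t_3),\qquad A^Ty+s-c=O(t_3),\qquad \delta_k=O(t_3). \tag{13}$$

### 4.2 The Second-Order Term

**Proposition 2** *If the pairs $(x^k,s^k)$ of a run are bounded, there is a constant $C\ge1$ such that $|\Delta x_j\Delta s_j|\le C\,t_3\bar\mu$ for all $j$ at every iteration.*

**Proof:** Let $g=A^+A\Delta x$ and $h=A^T\Delta y+\Delta s$. Both $\lambda_i$ and $\eta_i$ lie in $[0,t_i]$, so (8), (10), and (13) show that $g$ and $h$ are $O(t_3)$. So is $q$, because $0<x_js_j\le t_3n\bar\mu$.

By (6), the matrix $D=(XS)^{-1/2}$ is $O(t_3^{-1/2})$. Since $x$ and $s$ are bounded, the vectors $Dq$, $DSg$, and $DXh$ are $O(t_3^{1/2})$. By (7),

$$DS(\Delta x-g)+DX(\Delta s-h)=Dq-DSg-DXh .$$

The two vectors on the left are orthogonal, as their inner product is

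$$(\Delta x-g)^T(\Delta s-h)=-\big(A(\Delta x-g)\big)^T\Delta y=0 .$$

Thus neither is longer than the right-hand side. It follows that $DS\Delta x$ and $DX\Delta s$ are $O(t_3^{1/2})$. The product of their $j$th components is $\Delta x_j\Delta s_j$. $\square$

## 5. Convergence Analysis

We can now state Theorem 1 of [3].

**Theorem 1** *Let $A$ have full row rank, let $0<\sigma\le\sigma_{\min}(A)$, and let $(x^k,y^k,s^k)$ be a run of Algorithm 1 in the sense of Section 3.4.*

a) *Every iterate lies in $\mathcal N(\beta)$.*

b) *If the pairs $(x^k,s^k)$ are unbounded, then (1) has no optimal solution. Quantitatively, suppose that $M_1\ge(\frac92+2\beta)(x^0)^Ts^0$ and that $\nu_d\|x^k\|_1+\nu_p\|s^k\|_1>M_1$ for some $k$. Then every optimal solution $(x^*,y^*,s^*)$ of (1) and (2) satisfies*

$$\|x^*\|_1+\|s^*\|_1>\frac{2M_1-(9+4\beta)(x^0)^Ts^0}{6\beta^2\max\{\|x^0\|_\infty,\|s^0\|_\infty\}} .$$

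c) *If the pairs $(x^k,s^k)$ are bounded, then the run stops in Step 1) after finitely many iterations.*

One more proposition is needed. Fix $\theta\in(0,1)$ so small that

$$1+\theta\le\beta(1-\theta),\qquad (1+\theta)\chi_1\le\chi_2,\qquad 1\le(1-\theta)\beta\rho . \tag{14}$$

This is possible because all three inequalities are strict at $\theta=0$.

**Proposition 3** *At any iteration, if $0\le\alpha\le\theta$ and $\alpha|\Delta x_j\Delta s_j|\le\theta\lambda_3\bar\mu$ for all $j$, then $\bar\alpha\ge\alpha$.*

**Proof:** The hypothesis passes to smaller values of $\alpha$, so it suffices to check (6) and (11) at $\alpha$ itself. Put

$$\ell_j=\lambda_3+\alpha\,\Delta x_j\Delta s_j/\bar\mu ,$$

and let $\bar\ell$ be the mean of the $\ell_j$. By (7), the step is the exact convex combination

$$\big(t_1(\alpha),t_2(\alpha),t_3(\alpha),w(\alpha)\big)=(1-\alpha)\,(t_1,t_2,t_3,w)+\alpha\,(\lambda_1,\lambda_2,\bar\ell,\ell). \tag{15}$$

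The inequalities (6) are linear and hold at the current point. Each of them therefore holds at $\alpha$ if it holds at the target $(\lambda_1,\lambda_2,\bar\ell,\ell)$.

The numbers $\lambda_3$, $\bar\ell$, and $\ell_j$ all lie in $[(1-\theta)\lambda_3,(1+\theta)\lambda_3]$. By (14), any two of them are within a factor $\beta$ of each other, and none exceeds $\chi_2t_3$. Thus

$$\bar\ell\le\chi_2t_3,\qquad \bar\ell\le\beta\ell_j,\qquad \lambda_i\le\lambda_3\le\beta\bar\ell .$$

This gives (11) and the first two inequalities in (6).

If $t_i<\rho t_3$, the target also satisfies the third inequality, since

$$\bar\ell\le\min\{t_3,\beta\lambda_3\}\le\beta\min\{t_i,\lambda_3\}=\beta\lambda_i .$$

If $t_i\ge\rho t_3$, the third inequality follows directly from (11) and (14):

$$t_3(\alpha)\le t_3\le(1-\theta)\beta\rho\,t_3\le(1-\alpha)\beta t_i=\beta t_i(\alpha).\qquad\square$$

**Proof of Theorem 1:** Part a) is contained in Proposition 1.

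For part b), let $(x^*,y^*,s^*)$ be optimal and let $(x,y,s)$ be an iterate. By (3) and (5), the vectors $u=x^0+A^+\tilde b$ and $v=s^0+\tilde c$ satisfy

$$\tfrac12\nu_pe\le u\le\tfrac32x^0,\qquad \tfrac12\nu_de\le v\le\tfrac32s^0 .$$

Put $\hat x=t_1u+(1-t_1)x^*$ and $\hat s=t_2v+(1-t_2)s^*$. By (4),

$$A(x-\hat x)=0,\qquad s-\hat s=A^T\big(t_2y^0+(1-t_2)y^*-y\big).$$

Hence $(x-\hat x)^T(s-\hat s)=0$. With $\tau=\min\{t_1,t_2\}$ and $(x^*)^Ts^*=0$, this yields

$$\begin{aligned}\tfrac{\tau}{2}\big(\nu_d\|x\|_1+\nu_p\|s\|_1\big)&\le x^T\hat s+\hat x^Ts=x^Ts+\hat x^T\hat s\\&\le\big(t_3+\tfrac94t_1t_2\big)(x^0)^Ts^0+\tfrac32\big(t_2(x^*)^Ts^0+t_1(s^*)^Tx^0\big).\end{aligned}$$

We have $t_1t_2\le\tau$, and (6) gives $t_3\le\beta\tau$ and $t_i\le\beta^2\tau$. Dividing by $\tau/2$, we obtain

$$\nu_d\|x\|_1+\nu_p\|s\|_1\le\big(\tfrac92+2\beta\big)(x^0)^Ts^0+3\beta^2\max\{\|x^0\|_\infty,\|s^0\|_\infty\}\big(\|x^*\|_1+\|s^*\|_1\big). \tag{16}$$

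If the left-hand side exceeds $M_1$, rearranging gives the quantitative assertion. If (1) has an optimal solution, then so does (2), and (16) bounds all iterates. This proves b).

For part c), take $C$ from Proposition 2. Since $\lambda_3=\gamma_kt_3$, Proposition 3 applies with $\alpha=\theta\gamma_k/C$. By (12),

$$t_3^{k+1}\le\Big(1-\frac{(1-\chi_3)\,\theta\,\gamma_k}{C}\Big)\,t_3^k . \tag{17}$$

Until the run stops, $\gamma_k\ge\min\{\chi_1,\epsilon/\delta_0\}>0$, so $t_3^k$ decreases geometrically. By (13), $\delta_k\le\epsilon$ after finitely many iterations. $\square$

The following two remarks are not used in the proof.

**Remark 1:** Step 3) can always be carried out. Indeed, $AXS^{-1}A^T$ is positive definite, so the exact Newton direction exists, and it has $f_1=f_2=0$. In Step 4), $\bar\alpha>0$ by Proposition 3. Step 5) can be carried out whenever

$$a:=\min\{a_1,a_2\}\ge\bar\alpha\,\frac{1-\chi_3}{1-\chi_2}. \tag{18}$$

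To see this, take $\alpha_1=\alpha_2=\min\{a,\bar\alpha\}$. Then (6) holds, and (11) implies (12). For $0\le\alpha\le\alpha_1<1$, (6) gives $\beta^2w_j(\alpha)\ge t_1(\alpha)>0$. Hence no component of $x(\alpha)$ or $s(\alpha)$ reaches zero.

Condition (18) covers the choice $\alpha_1=\alpha_2=\bar\alpha$ used in [3], which presupposes $\bar\alpha\le a$. It holds at every iteration if $a_1,a_2\ge(1-\chi_3)/(1-\chi_2)$. Some such restriction is unavoidable: for the exact direction, $\bar\alpha$ does not depend on $a_1,a_2$, and (12) cannot be met if both are sufficiently small.

**Remark 2:** Suppose that (1) has an optimal solution. Then (16) bounds the iterates independently of $\epsilon$, so $C$ is independent of $\epsilon$ too. With the admissible choice $\gamma_k=\chi_1$, (17) shows that the complementarity gap decreases linearly. Such a run stops after $O(\log(1/\epsilon))$ iterations as $\epsilon\to0$, with a constant that depends on the problem, the starting point, and the parameters.

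## 6. Concluding Remarks

We have proved the theorem of [3] with its original constants, for all admissible choices of residuals, centering parameters, and unequal step lengths. The proof uses only elementary linear algebra and the duality theorem.

The saving over [3] lies mainly in part c). Propositions 4 and 5 of [3] confine the iterates to a compact subset of the open orthant and bound the inverse Newton matrices on it. Here one orthogonal splitting replaces both, and the iterates need not be kept away from the boundary.

The original proof then makes five quadratic estimates, one for centrality and two for each of the two bounds between $t_1$ and $t_3$. It refers to [7] for the descent condition. All of this is replaced by the identity (15) and the few comparisons that follow it.

The shorter argument also yields the rate in Remark 2. Rates were known for the different method of [11], but none is proved in [3] for Algorithm 1.
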